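# Blind Regions in Batch Active Learning with Gaussian Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner that refines only the decision boundaries it has found can miss the others. The Active DPP method of Bıyık, Wang, Anari and Sadigh guards against this by spending a fraction $\epsilon$ of every batch on an exploration DPP, which uses a Gaussian kernel and is conditioned on all earlier samples. We determine how much this safeguard can guarantee, for fixed hyperparameters and exact arithmetic. On $N$ equally spaced points, with a nearest-neighbor learner whose confidence grows on the scale of the spacing, the method can need $\Omega(N)$ labels to reach a small constant error on a target with three boundaries. Uniform exploration needs $O(1)$. With boundedly many boundaries and initial labels, the worst-case limiting error of the mode variant is exactly $\cos(\pi\epsilon/2)$, about 87% at $\epsilon=1/3$, even when modes are computed exactly. On the $d$-dimensional cube with worst-case scores, we find the exact infimum of the volume covered after infinitely many queries. It is a fraction $(\pi/4)^{d+O(\sqrt d)}$ of the cube.

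## 1 Introduction

When labels are expensive, it is natural to request them where the current model is least sure. The resulting samples collect around known decision boundaries, and the model may never discover its other mistakes [2]. A common remedy is to reserve part of the budget for exploration.

Bıyık et al. [1] carry out both tasks with Determinantal Point Processes (DPPs). One DPP is weighted by uncertainty scores, and an unweighted one explores. Both are conditioned on everything selected so far, with the aim of sending exploration to places that have few labels. They prove an $e^k$ approximation for the mode of a size-$k$ DPP and report good classification accuracy, but do not prove that the exploration step works. We ask what guarantee is possible.

> **Problem Definition**: A fraction $\epsilon$ of each batch comes from a conditioned Gaussian DPP. How much of the sample space must eventually be covered, and how large can the classification error remain?

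The closest earlier result is due to Yarotsky [3], who showed that expected improvement with a Gaussian kernel can converge to a single point of an interval. It builds on the failure of the no-empty-ball property for this kernel: the conditional variance can tend to zero far from the data (see [4, 5]). That example has no steps reserved for exploration. The failure of the no-empty-ball property also does not settle our question, since a DPP compares variances and ignores their absolute size. On the positive side, maximum-variance sampling fills the domain for Sobolev kernels [6]. We know of no earlier non-density result in which a constant fraction of the queries maximize the variance.

Our main observation is that, after $n$ labels, a cluster of $\Theta(n)$ uncertainty samples suppresses the variance on a region of constant size, exponentially relative to its maximum. Exploration avoids that region, and each new uncertainty batch renews the effect.

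We make three contributions, all for a fixed Gaussian kernel.

- We prove an $\Omega(N)$ label lower bound for Active DPP and its mode variant, on a one-dimensional pool with an explicit learner and no initial labels.
- For that pool and learner, we show that the worst-case limiting error of the mode variant is exactly $\cos(\pi\epsilon/2)$ when boundedly many initial labels are allowed. Without initial labels it is at least $1-\epsilon$.
- For worst-case scores, we determine the exact coverage guarantee on the cube in every dimension.

## 2 Background

**Notation.** Let $\Omega=[-1,1]^d$, with volume normalized to $\operatorname{vol}(\Omega)=1$. We write $\|f\|_E=\sup_E|f|$ and $\|f\|=\|f\|_\Omega$. The *arcsine measure* $\omega$ is the law of $\cos t=(\cos t_1,\dots,\cos t_d)$ for uniform $t\in[0,\pi]^d$.

**Active DPP.** Let $S_X$ be the matrix of the kernel $\exp(-|x-y|^2/2\sigma^2)$ on a finite set $X$. Given the selected set $X$ and scores $q\ge0$, the conditioned DPP of [1] gives a batch $A$ the weight

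$$
\det(S_{X\cup A})^{\alpha}\prod_{x\in A}q(x)^{2\gamma}. \tag{1}
$$

Put $\theta=1-\epsilon$. Each round makes two draws. The first selects $\theta k$ *uncertainty samples* using (1). These are added to $X$, and the second selects $\epsilon k$ *exploration samples* using (1) with $q\equiv1$. All $k$ samples are then labeled.

*Active DPP* draws in proportion to (1). *Active DPP-Mode* uses any deterministic rule that maximizes (1) within a fixed factor. This covers the exact mode, the greedy algorithm, and the maximum coordinate rounding of [1].

The parameters $\sigma,\alpha,\gamma>0$, $\epsilon\in(0,1)$ and $k$ are arbitrary but fixed, with $\epsilon k$ an integer. The experiments of [1] use $\epsilon=1/3$ and a bandwidth that depends only on $k$ and $d$.

**One sample at a time.** Number the samples $x_1,x_2,\dots$, listing each random draw in uniformly random order. Let $Y_j$ consist of all samples other than $x_j$ selected by the end of the draw containing $x_j$. Define the conditional variance

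$$
P_Y(x)^2=\det S_{Y\cup\{x\}}/\det S_Y,
$$

with $P_Y=0$ on $Y$. Given the past and $Y_j$, Active DPP draws $x_j$ in proportion to $q^{2\gamma}P_{Y_j}^{2\alpha}$. In Active DPP-Mode, $x_j$ maximizes this function within a fixed factor.

## 3 Label Complexity on a Finite Pool

**Pool and Learner.** The pool consists of $N$ equally spaced points of $[-1,1]$, with spacing $s=2/(N-1)$. Labels are binary, and a *boundary* is a label change between adjacent pool points. The *error* after $K$ labels is the fraction of the pool misclassified by the nearest-neighbor rule.

Let $\partial$ be the set of midpoints between consecutive labeled points of different classes, and let $u(x)=\operatorname{dist}(x,\partial)/s$. The learner gives its prediction the confidence $1/(1+e^{-\lambda u(x)})$, for a fixed $\lambda>0$. A logistic model needs a slope of this order to separate adjacent pool points with constant confidence. As in [1], the score is the entropy of the prediction, so

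$$
(\ln 2)\,e^{-\lambda u(x)}\le q(x)\le 2e^{-\lambda u(x)/2}. \tag{2}
$$

Until both classes have been seen, $q\equiv1$.

**$\epsilon$-Greedy.** This baseline from [1] explores uniformly at random. With $B$ boundaries and $K$ a multiple of $k$, its expected error is at most $2B/(\epsilon K)$. Indeed, every misclassified point lies in a run of unlabeled points starting at a boundary. Each of these $2B$ runs has length at least $l$ with probability at most $e^{-\epsilon Kl/N}$.

**Active DPP.** The exploration DPP admits no such bound.

**Theorem 1.** *Consider the pool and learner above. All constants below are independent of $N$.*

*(a) For either Active DPP or Active DPP-Mode, started with no labels, there is $c>0$ with the following property. For every large $N$, there is a labeling with three boundaries on which, with probability at least $0.99$, the error is at least $c$ for all $K\le cN$.*

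*(b) Let $0<a<1-\epsilon$. There are $B,K_0$ and $c>0$ such that, for every large $N$, some labeling with at most $B$ boundaries makes Active DPP-Mode, started with no labels, have error at least $a$ for all $K_0\le K\le cN$.*

*(c) If the algorithm instead starts from a suitable set of at most $B$ labeled points, then (b) holds for every $0<a<\cos(\pi\epsilon/2)$.*

The proof compares $P_Y$ with the polynomial whose zeros are the selected points. The uncertainty samples create clusters of zeros, which make this polynomial exponentially small on $[-a,a]$. We then change the labels in the region that the algorithm avoids. The full proof is in Section 6.2.

The constant in (c) cannot be increased.

**Theorem 2.** *For every $B$ and $\delta>0$ there is $K_0$ such that the following holds for all large $N$. Take any labeling of the pool with at most $B$ boundaries, at most $B$ initial labels, and any scores. With probability at least $1-\delta$ for Active DPP, and always for Active DPP-Mode, the error is at most $\cos(\pi\epsilon/2)+\delta$ for all $K\ge K_0$.*

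The reason is that exploration must cover arcsine measure about $\epsilon$. It can do so while staying near the endpoints, where this measure is concentrated.

## 4 Coverage in Higher Dimensions

We now let every point of $\Omega$ be available and run the algorithm forever. The weights (1) are densities with respect to Lebesgue measure, or counting measure when $q$ has finite support. Let $\Lambda$ be the closure of the set of all samples, and define

$$
v_d(\epsilon)=\inf\{\operatorname{vol}(E):\omega(E)\ge\epsilon\}.
$$

**Theorem 3.** *Fix $d\ge1$. The following hold for Active DPP and Active DPP-Mode on $\Omega$.*

*(a) For any scores, almost surely $\omega(\Lambda)\ge\epsilon$, and hence $\operatorname{vol}(\Lambda)\ge v_d(\epsilon)$. This also holds for $\epsilon=1$.*

*(b) For every closed $U\subseteq\Omega$ with $\omega(U)<1-\epsilon$, there are adaptive, finitely supported scores under which all uncertainty samples lie in a compact null set, and almost surely only finitely many exploration samples lie in $U$. Consequently, for every $\delta>0$, some scores give $\operatorname{vol}(\Lambda)\le v_d(\epsilon)+\delta$ almost surely.*

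*(c) We have $v_1(\epsilon)=1-\cos(\pi\epsilon/2)$. For fixed $\epsilon\in(0,1)$, we have $v_d(\epsilon)=(\pi/4)^{d+O(\sqrt d)}$.*

Part (a) follows from a dimension count. For (b), we place the uncertainty samples on a sparse interpolation grid near $U$. Section 6.3 gives the proof.

## 5 Discussion

**Summary.** An exploration budget of $\epsilon$ guarantees coverage of arcsine measure $\epsilon$, and in the worst case no more. Better approximation of the DPP mode does not change this.

**Limitations.** We assume a fixed bandwidth and exact arithmetic, with no diagonal regularization. The results are asymptotic and do not contradict the experiments of [1] at $K=150$. Theorem 1 concerns one explicit learner. The construction in Theorem 3(b) uses adversarial scores.

**Future Work.** We do not know whether the error $\cos(\pi\epsilon/2)$ can be approached without initial labels. Another question is whether a standard learner approaches $v_d(\epsilon)$ for $d\ge2$.

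**Conclusion.** The failure comes from conditioning exploration on the uncertainty samples. If the exploration DPP is conditioned only on its own earlier samples, these form a run with $\epsilon=1$, and Theorem 3(a) shows that they are dense in the cube.

## 6 Appendix

### 6.1 Polynomial Estimates

Let $\Pi_D$ denote the polynomials of total degree at most $D$, and put $D_n=(d!\,n)^{1/d}$. Divide $[0,\pi]^d$ into closed cubes of side $\pi/M$. Their images under $\cos$ are the *cells* of order $M$. Each has arcsine measure $M^{-d}$ and diameter at most $\pi\sqrt d/M$.

We write $U_h$ for the closed $h$-neighborhood of $U$ in $\Omega$, and $T_M$ for the Chebyshev polynomial. We use Markov's inequality $\|p'\|\le(\deg p)^2\|p\|$ on $[-1,1]$.

**Counting Samples in a Set**

The first lemma adapts the dimension count behind Landau's density theorem [7].

**Lemma 1.** *Fix a closed $E\subseteq\Omega$, $b>0$ and $\eta\in(0,1)$, and let $n$ be large. Suppose that $z_1,\dots,z_J\in E$, with $J\le n$, and that functions $g_1,\dots,g_J$ satisfy*

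$$
\|g_j\|\le1,\qquad |g_j(z_j)|\ge n^{-b},\qquad g_j(z_i)=0\quad(i<j).
$$

*If each $g_j$ is uniformly within $e^{-D_n}$ of some $p_j\in\Pi_{(1+\eta)D_n}$, then $J\le((1+\eta)^d\omega(E)+\eta)n$.*

*Proof.* Put $D=(1+\eta)D_n$ and take a small $\xi>0$. Since $E$ is closed, we can fix $M$ so that at most $(\omega(E)+\xi)M^d$ cells meet $E$.

For each such cell, let $I$ be its cube in $[0,\pi]^d$, and let $I'$ be the concentric cube of side $l=(1+\xi)\pi/M$. Fix a smooth function $\chi$, supported in the interior of $I'$ and equal to $1$ on $I$. We have

$$
p_j(\cos t)=\sum_{\nu\in\mathbb Z^d,\ \|\nu\|_1\le D}c_\nu e^{i\nu\cdot t},\qquad |c_\nu|\le2.
$$

The Fourier coefficient of $\chi(t)p_j(\cos t)$ on $I'$ at $\mu\in(2\pi/l)\mathbb Z^d$ is $l^{-d}\sum_\nu c_\nu\hat\chi(\mu-\nu)$. Since $\hat\chi$ decays faster than any power, the terms with $\|\mu\|_1>(1+\xi)D$ contribute $O(n^{-\Gamma})$ for every fixed $\Gamma$. The number of remaining frequencies is

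$$
(1+o(1))\Big(\frac l{2\pi}\Big)^d\frac{(2(1+\xi)D)^d}{d!}
=(1+o(1))(1+\xi)^{2d}(1+\eta)^dM^{-d}n.
$$

Assign each $z_i$ to one cell containing it. For small $\xi$ and large $n$, the matrix $H=(g_j(z_i))$ is then entrywise within $n^{-\Gamma}$ of a matrix of rank $J_0\le((1+\eta)^d\omega(E)+\eta/2)n$.

All singular values of $H$ are at most $n$, and all but $J_0$ are at most $n^{1-\Gamma}$. If $J>J_0$, triangularity gives

$$
n^{-bJ}\le|\det H|\le n^{J-\Gamma(J-J_0)}.
$$

Hence $J-J_0\le(b+1)n/\Gamma$. Take $\Gamma=2(b+1)/\eta$. ∎

**Making a Polynomial Small on a Set**

Fix $r\in(0,1/4]$. For an integer $i\ge0$ with binary expansion $\sum_l i_l2^l$, put

$$
\tau_i=r\sum_{l\ge0} i_l4^{-l-1}\in[0,r/3].
$$

These numbers lie in a Cantor set of measure zero. For a cell $I$ of order $M$ and $\beta\in\mathbb Z_{\ge0}^d$, the *node* $y_{I,\beta}$ is the unique $y\in I$ with $T_M(y_i)=\tau_{\beta_i}$ for all $i$. Its *level* is $|\beta|=\sum_i\beta_i$. These nodes form a sparse grid in the sense of Smolyak [8].

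**Lemma 2.** *Fix a closed $U\subseteq\Omega$, $h>0$, $\eta\in(0,1)$ and $r$. Call a cell active if it meets $U_h$. For every large $M$, the following holds for all sufficiently large $D$, with $m=\lceil(1+\eta)D/M\rceil$. If $p\in\Pi_D$, $\|p\|\le1$, and $|p|\le\zeta$ at all nodes of level at most $m$ in active cells, then*

$$
\|p\|_U\le(100/r)^m\zeta+2^{-m}.
$$

*Proof.* We first work in one variable. If $2^v$ is the largest power of two dividing $i-j$, then $|\tau_i-\tau_j|\ge r4^{-v}/6$. For $0\le j\le l$, the exponent of two in $j!(l-j)!$ is at most $l$. Therefore

$$
\prod_{0\le i\le l,\ i\ne j}|\tau_i-\tau_j|\ge(r/24)^l.
$$

Let $\mathcal I_l$ be Lagrange interpolation at the $M(l+1)$ nodes of level at most $l$. The basis polynomial for a node $y$ of level $j$ is

$$
\frac{T_M(x)-T_M(y)}{(x-y)T_M'(y)}\prod_{0\le i\le l,\ i\ne j}\frac{T_M(x)-\tau_i}{\tau_j-\tau_i}.
$$

It is bounded by $2M(48/r)^l$, because $\|T_M'\|=M^2$ and $|T_M'(y)|\ge M/2$. Put $\Delta_l=\mathcal I_l-\mathcal I_{l-1}$, with $\mathcal I_{-1}=0$. As a map from node values to functions, $\Delta_l$ has sup-norm at most $4M^2(96/r)^l$.

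The operator $\Delta_l$ annihilates degrees below $Ml$. Checking on monomials, every $f\in\Pi_{Mm}$ in $d$ variables therefore satisfies

$$
f=\sum_{|\beta|\le m}(\Delta_{\beta_1}\otimes\dots\otimes\Delta_{\beta_d})f.
$$

There are at most $(m+1)^d$ terms. For fixed $M$ and large $m$, we get

$$
\|f\|\le(100/r)^m\max_{I,\ |\beta|\le m}|f(y_{I,\beta})|. \tag{3}
$$

Now fix $x\in U$ and apply (3) to

$$
f(y)=p(y)\Big(1-\frac{|y-x|^2}{4d}\Big)^{\lfloor\eta D/2\rfloor}.
$$

Its degree is at most $Mm$, and $f(x)=p(x)$. At the nodes of (3) in active cells, $|f|\le\zeta$. On the other cells, $|f|\le e^{-\kappa_0D}$ with $\kappa_0=\eta h^2/(10d)$. Since $m\le2D/M$ for large $D$, the claim follows once $(200/r)^{2/M}\le e^{\kappa_0}$. ∎

**Clusters of Zeros**

Case (i) below is a perturbation of Lorentz's theorem on incomplete polynomials [9], proved by the standard Green's function method [10].

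**Lemma 3.** *Let $d=1$, and suppose that (i) $0<a<\theta$, or (ii) $0<a<\cos(\pi\epsilon/2)$. There are a finite nonempty set $Z\subset(-1,1)$, equal to $\{0\}$ in case (i), and constants $\theta'<\theta$, $\rho_0\in(0,1)$ and $\kappa>0$ with the following property. For large $n$, every polynomial $w$ of degree $n$ with at least $\theta'n/|Z|$ real zeros within $\rho_0$ of each $z\in Z$ satisfies*

$$
\|w\|_{[-a,a]}\le e^{-\kappa n}\|w\|.
$$

*Proof.* (i) Choose $a<a_1<\theta'<\theta$. Let $G$ be the Green's function of the complement of $[-1,-a_1]\cup[a_1,1]$ in the Riemann sphere. The substitution $x\mapsto x^2$ reduces to a single interval. For real $|x|<a_1$, it gives

$$
G(x,\infty)=\int_{|x|}^{a_1}\frac{t\,dt}{\sqrt{(a_1^2-t^2)(1-t^2)}},\qquad
G(x,0)=\int_{|x|}^{a_1}\frac{(a_1/t)\,dt}{\sqrt{(a_1^2-t^2)(1-t^2)}}.
$$

Thus $G(x,\infty)\le a_1G(x,0)$, and $G(x,\infty)-\theta'G(x,0)$ is bounded above by a negative constant on $[-a,a]$. By joint lower semicontinuity of $G$ and compactness, there are $\rho_0,\kappa>0$ such that

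$$
G(x,\infty)-\theta'G(x,z)\le-\kappa\qquad(|x|\le a,\ |z|\le\rho_0).
$$

If $z_i$ are the zeros of $w$ in $[-\rho_0,\rho_0]$, the maximum principle gives, for $|x|\le a$,

$$
\log\frac{|w(x)|}{\|w\|}\le nG(x,\infty)-\sum_iG(x,z_i)\le-\kappa n.
$$

(ii) For $U=[-a,a]$ we have $\omega(U)=\frac2\pi\arcsin a<\theta$. Choose $h,\eta$ so that $\theta':=(1+\eta)^3\omega(U_{2h})<\theta$. Next choose $r$ so that $400e(4r)^\eta\le1/2$, and then take $M\ge\pi/h$ as in Lemma 2.

Let $Z$ consist of the zeros of $T_M$ in active cells. These cells lie in $U_{2h}$, so $|Z|\le\omega(U_{2h})M$. Choose $\rho_0$ so that, for $z\in Z$, every $x$ within $\rho_0$ of $z$ lies in $[-1,1]$ and satisfies $|\arccos x-\arccos z|\le r/M$.

Normalize $\|w\|=1$ and take $D=n$. The function $F(t)=w(\cos t)$ has at least $\theta'n/|Z|\ge(1+\eta)m$ zeros within $r/M$ of $t_z=\arccos z$. Bernstein's bound $|F(t)|\le e^{n|\operatorname{Im}t|}$ gives $|F|\le e^m$ on the circle $|t-t_z|=1/M$. Dividing out these zeros and applying the maximum principle yields

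$$
|F(t)|\le\zeta:=e^m(4r)^{(1+\eta)m}\qquad(|t-t_z|\le r/M).
$$

This range contains the angles of all nodes in the cell of $z$. Lemma 2 and the choice of $r$ give $\|w\|_U\le2^{1-m}$, which proves the claim. ∎

### 6.2 Proofs for the Finite Pool

For a sample $x_j$, write

$$
n=|Y_j|,\qquad w_j(x)=\prod_{y\in Y_j}(x-y).
$$

Each value of $n$ occurs for at most $k$ samples. Fix $\delta>0$. The constant $C$ may change between occurrences. It may depend on $\delta$, on the fixed parameters and on the constants of Lemma 3, but never on $N$, $n$ or the small constant $c$ chosen below.

**Reduction to a Polynomial**

The Harish-Chandra–Itzykson–Zuber formula [11] states that, for real $z_1,\dots,z_l$,

$$
\det\big(e^{z_iz_j/\sigma^2}\big)=c_{l,\sigma}\prod_{i<j}(z_i-z_j)^2\ \mathbb E\exp\Big(\sigma^{-2}\sum_{i,j}|V_{ij}|^2z_iz_j\Big),
$$

where $V$ is Haar unitary and $c_{l,\sigma}>0$. The matrix $(|V_{ij}|^2)$ is doubly stochastic, so

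$$
\det S_{\{z_1,\dots,z_l\}}=c_{l,\sigma}\prod_{i<j}(z_i-z_j)^2\ \mathbb E\exp\Big(-\frac1{2\sigma^2}\sum_{i,j}|V_{ij}|^2(z_i-z_j)^2\Big).
$$

For points in $[-1,1]$, moving one point changes the exponent by at most $4/\sigma^2$. Hence $P_{Y_j}$ is proportional to $|w_j|$ up to a factor bounded independently of $n$. Yarotsky [3] proves such a comparison with a factor $e^{O(n)}$, which would be too large here.

Put $\Phi_j=q^{\gamma/\alpha}|w_j|$, with $q\equiv1$ for exploration samples. Conditionally on the past and $Y_j$, Active DPP selects a pool point $x$ with probability at most

$$
C\,\Phi_j(x)^{2\alpha}\Big/\sum_{x'}\Phi_j(x')^{2\alpha}.
$$

Active DPP-Mode satisfies $\Phi_j(x_j)\ge C^{-1}\max\Phi_j$. Here and below, such sums and maxima are over the pool.

**Exploration Samples**

Coppersmith and Rivlin [12] proved that, for an absolute constant $C_0$, every polynomial $w$ of degree $n<N$ satisfies $\|w\|\le C_0e^{C_0n^2/N}\max|w|$.

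Put $L=e^{-C_0n^2/N}\|w_j\|$. At least $N/(Cn^2)$ pool points have $|w_j|\ge L/C$. If $N\le8n^2$, the one point supplied by [12] suffices. Otherwise, Markov's inequality gives an interval of length $1/(2n^2)$ on which $|w_j|\ge\|w_j\|/2$.

An exploration sample therefore has $|w_j(x_j)|<tL$ with probability at most $Cn^2t^{2\alpha}$. Take $t$ to be a small multiple of $n^{-2/\alpha}$ and sum over $j$. With probability at least $1-\delta/2$, all exploration samples satisfy

$$
|w_j(x_j)|\ge C^{-1}n^{-2/\alpha}e^{-C_0n^2/N}\|w_j\|. \tag{4}
$$

For Active DPP-Mode, (4) always holds. This argument makes no assumption on the scores or labels.

**Uncertainty Samples**

Take $a$ and $Z$ from Lemma 3. Let $y_Z(x)$ be the parity of $|\{z\in Z:z<x\}|$, and run the algorithm on this labeling with the learner of Section 3. Then $|\partial|\le|Z|$ at all times.

Consider an uncertainty sample $x_j$ drawn when $\partial\ne\emptyset$. Given a pool point $x$, choose $n+1$ consecutive pool points $x'$ within $(n+1)s$ of the point of $\partial$ nearest to $x$. Put $\kappa_1=\lambda\gamma/(4\alpha)$. Lagrange interpolation gives

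$$
|w_j(x)|\le\frac{2^n(u(x)+n+1)^n}{n!}\max_{x'}|w_j(x')|
\le C^ne^{\kappa_1u(x)}\max_{x'}|w_j(x')|,
$$

where we used $v^n/n!\le\kappa_1^{-n}e^{\kappa_1v}$. By (2), $q(x)^{\gamma/\alpha}\le Ce^{-2\kappa_1u(x)}$ and $q(x')^{\gamma/\alpha}\ge C^{-n}$. Hence

$$
\Phi_j(x)\le C^ne^{-\kappa_1u(x)}\max\Phi_j. \tag{5}
$$

The probability that $\Phi_j(x_j)<t\max\Phi_j$ is thus at most

$$
C\sum_x\big(t\,C^ne^{-\kappa_1u(x)}\big)^\alpha\le C^nt^\alpha.
$$

Take $t=C_1^{-n}$ with $C_1$ large, and sum over $j$. With probability at least $1-\delta/2$, and always for Active DPP-Mode, all these samples satisfy

$$
\Phi_j(x_j)\ge C^{-n}\max\Phi_j,\qquad \operatorname{dist}(x_j,\partial)\le Cns. \tag{6}
$$

The second inequality follows from the first and (5).

**The Blind Region**

**Lemma 4.** *Run either variant on $y_Z$. In case (i) of Lemma 3, start with no labels. In case (ii), start with the two pool points adjacent to each boundary. For $\delta>0$, let*

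$$
W=\{x\in[-a,a]:\operatorname{dist}(x,Z)>\delta\}.
$$

*There are $c>0$ and $n_0$ such that, for large $N$, the following hold with probability at least $1-\delta$, and always for Active DPP-Mode. At most $n_0$ of the first $cN$ samples lie in $W$. For $n_0\le K\le cN$, the classifier agrees with $y_Z$ on $W$.*

*Proof.* Assume (4) and (6). Throughout, $n\le cN+k$, so $ns\le3c$ for large $N$. We show that, if $c$ is small, $w_j$ satisfies the hypothesis of Lemma 3 for every exploration sample with $n$ above a constant.

*Case (i).* We first show that both classes appear within a bounded number of rounds. Suppose that all samples so far lie in $[0,1]$; the case of $[-1,0]$ is symmetric. For $x,y\in[0,1]$, the ratio $|x-y|/(1+y)$ is at most $1$. It is at most $1/2$ if $x\le1/2$ or $y\ge1/2$.

Thus $|w_j|\le2^{-n}|w_j(-1)|$ on $[0,1/2]$. By (4), all but boundedly many exploration samples lie in $[1/2,1]$. Once $n$ exceeds a larger constant, $w_j$ has at least $\epsilon n/2$ zeros there. Then $|w_j|\le2^{-\epsilon n/2}|w_j(-1)|$ on all of $[0,1]$, contradicting (4) for small $c$.

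After both classes appear, let $g$ be the length of the gap between their labeled points. The closed gap contains $0$. By (6), each uncertainty sample is within $Cc$ of its midpoint. The next gap has length at most $g/2+Cc$: either such a sample falls inside the gap, or $g/2\le Cc$ already.

After $t$ more rounds, $g\le2^{1-t}+2Cc$. For small $c$, after boundedly many rounds, both the predicted boundary and all new uncertainty samples are within $\min(\rho_0,\delta)$ of $0$. So $w_j$ has at least $\theta n-O(1)\ge\theta'n$ zeros within $\rho_0$ of $0$.

*Case (ii).* The initial labels fix $\partial$, with one point within $s$ of each $z\in Z$. Consider an exploration sample $x_j$ and put $\rho=ns\le3c$. By (6), every earlier uncertainty sample is within $C\rho$ of $Z$. Some point of $Z$ therefore has $\ell+1$ of them within $C\rho$, where

$$
\ell\ge\theta n/|Z|-O(1).
$$

Let $x_i$ be the last of these samples. Then $Y_i\subseteq Y_j$, and $Y_i$ contains the other $\ell$. Hence $|w_i(x_i)|\le C^n\rho^\ell$. By (2) and (6), every pool point $x'$ within $(n+1)s$ of any point of $Z$ satisfies

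$$
|w_j(x')|\le2^n|w_i(x')|\le C^n\Phi_i(x')\le C^n\Phi_i(x_i)\le C^n\rho^\ell. \tag{7}
$$

Fix any $z\in Z$, and let $\ell'$ be the number of zeros of $w_j$ within $\rho_0$ of $z$. The monic polynomial with these zeros has $\ell'$-th finite difference $\ell'!\,s^{\ell'}$. Among $\ell'+1$ consecutive pool points within $(n+1)s$ of $z$, there is therefore one where its absolute value is at least

$$
\ell'!\,(s/2)^{\ell'}\ge(2e)^{-n}\rho^{\ell'}.
$$

Here we used $n^{\ell'}/\ell'!\le e^n$. For small $c$, the remaining factors of $w_j$ contribute at least $(\rho_0/2)^n$ at that point. Comparing with (7) gives $\rho^{\ell'}\le C^n\rho^\ell$, so

$$
\ell'\ge\ell-\frac{n\log C}{\log(1/(3c))}\ge\frac{\theta'n}{|Z|}
$$

when $c$ is small and $n$ is large.

*Conclusion in both cases.* Lemma 3 gives $\|w_j\|_{[-a,a]}\le e^{-\kappa n}\|w_j\|$. If $c<\kappa/(4C_0)$ and $n$ is large, (4) then forces $x_j\notin[-a,a]$. For small $c$, all but boundedly many uncertainty samples are within $\delta$ of $Z$. The predicted boundaries are also within $\delta$ of the corresponding points of $Z$ after boundedly many rounds. This proves both assertions. ∎

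*Proof of Theorem 1.* (a) Apply Lemma 4 in case (i), with $a=\theta/2$ and $\delta=\min(\theta/4,1/200)$. Divide $(\delta,a]$ into $200n_0$ equal intervals. On the event of the lemma, at most $n_0$ of them are hit. By averaging, some interval $I_0$ receives none of the first $cN$ samples with probability at least $0.99$.

Change the labels on $I_0$ from $1$ to $0$. The new labeling has three boundaries, and the two runs can be coupled to agree until $I_0$ is queried. Until then, the classifier is nondecreasing in $x$. It therefore misclassifies every pool point of $I_0$ or every pool point of $(0,\delta]$. Each is a constant fraction of the pool, and we decrease $c$ if necessary.

(b), (c) Apply the corresponding case of Lemma 4 with some admissible $a'>a$, and choose $\delta$ so that $a'-\delta|Z|>a$. Flip the label of every pool point of $W$ that is not among the first $cN$ samples.

The algorithm is deterministic and sees the same labels, so these samples and the resulting predictions are unchanged. For $n_0\le K\le cN$, every flipped point is misclassified. The error is at least $a'-\delta|Z|-O(1/N)\ge a$. The labeling has at most $3|Z|+2n_0+2$ boundaries, and case (ii) uses $2|Z|$ initial labels. ∎

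*Proof of Theorem 2.* Fix $M$ with $B\pi/M<\delta/3$, and assume (4). Let $E$ be the union of the cells of order $M$ that contain one of the first $K_0$ samples.

Apply Lemma 1 to the $\epsilon K_0-O(1)$ exploration samples among them, with $n=K_0+k$, $g_j=w_j/\|w_j\|$ and $b=1+2/\alpha$. Its hypotheses follow from (4) when $K_0$ is large and $N\ge n^2$. There are only $2^M$ possibilities for $E$, so the lemma applies uniformly. Since $\eta$ is arbitrary, $\omega(E)\ge\epsilon-o(1)$ as $K_0\to\infty$.

The arcsine density increases with $|x|$. Among sets of arcsine measure $p$, the smallest volume is therefore attained by two equal end intervals, and equals $1-\cos(\pi p/2)$. For large $K_0$,

$$
1-\operatorname{vol}(E)\le\cos(\pi\epsilon/2)+\delta/3.
$$

For all $K\ge K_0$, every pool point in $E$ has a labeled point within $\pi/M$. It can be misclassified only if it is within $\pi/M$ of a boundary. The error is at most $1-\operatorname{vol}(E)+B\pi/M+O(1/N)$, as required. ∎

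### 6.3 Proofs for the Cube

**Lemma 5.** *Let $b=1+2/\alpha$. Almost surely, for all but finitely many exploration samples $x_j$, there is a function $g_j$ with*

$$
\|g_j\|\le1,\qquad |g_j(x_j)|\ge j^{-b},\qquad g_j(x_i)=0\quad(i<j).
$$

*Moreover, for any fixed $\eta,\Gamma>0$ and all large $n$, each such $g_j$ with $j\le n$ is uniformly within $e^{-\Gamma D_n}$ of a polynomial in $\Pi_{(1+\eta)D_n}$.*

*Proof.* The reproducing kernel Hilbert space $\mathcal H$ of $e^{\langle x,y\rangle/\sigma^2}$ has the orthonormal basis $(x/\sigma)^\beta/\sqrt{\beta!}$. A ratio of Gram determinants is a squared distance to a span, so

$$
Q_Y(x):=e^{|x|^2/2\sigma^2}P_Y(x)=\max\{|f(x)|:\|f\|_{\mathcal H}\le1,\ f|_Y=0\}.
$$

On $\Omega$, the functions $Q_Y$ and $P_Y$ differ by a bounded factor.

Let $|Y|\le n+k$ and $D=\lceil D_{n+k}\rceil$. Since $\dim\Pi_D>n+k$, some $p\in\Pi_D$ with $\|p\|=1$ vanishes on $Y$. Its tensor Chebyshev coefficients are at most $2^d$ in absolute value, and the absolute coefficients of $T_i$ sum to at most $3^i$. Hence $\|p\|_{\mathcal H}\le C^D\sqrt{D!}$, and

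$$
\|Q_Y\|\ge C^{-D}/\sqrt{D!}.
$$

By Cauchy–Schwarz, truncating any $f$ in the unit ball of $\mathcal H$ at degree $D'=\lfloor(1+\eta)D_n\rfloor$ changes it on $\Omega$ by at most

$$
\Big(\sum_{i>D'}\frac{(d/\sigma^2)^i}{i!}\Big)^{1/2}\le\frac{C^{D'}}{\sqrt{D'!}}\le e^{-\Gamma D_n}\|Q_Y\|. \tag{8}
$$

The last step holds for large $n$, uniformly in $Y$, because $D'!/D!\ge D^{D'-D}$.

We next show that eventually $Q_{Y_j}(x_j)\ge j^{-b}\|Q_{Y_j}\|$ for exploration samples. This is immediate for Active DPP-Mode. For Active DPP, take an extremal $f$ at a maximizer of $Q_{Y_j}$. Applying (8) and Markov's inequality to its truncation shows that $Q_{Y_j}\ge|f|\ge\|Q_{Y_j}\|/2$ on a cube in $\Omega$ of side $1/(CD_j^2)$. This cube has volume at least $1/(Cj^2)$.

The desired inequality thus fails with probability at most $Cj^{2-2\alpha b}\le Cj^{-2}$, and Borel–Cantelli applies. Finally, let $g_j$ be an extremal function for $Q_{Y_j}(x_j)$, divided by $\|Q_{Y_j}\|$. The approximation statement is (8). ∎

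*Proof of Theorem 3.* (a) Fix a run on which Lemma 5 holds. All $\epsilon n-O(1)$ exploration samples among the first $n$ lie in the closed set $\Lambda$. Lemma 1 gives $\epsilon\le(1+\eta)^d\omega(\Lambda)+\eta$. Let $\eta\to0$. No step used $\epsilon<1$.

(b) We may assume $U\ne\emptyset$. Choose $h,\eta$ with $(1+\eta)^{2d}\omega(U_{2h})<\theta$. Take $r=1/4$ and $M\ge\pi\sqrt d/h$ as in Lemma 2. There are at most $\omega(U_{2h})M^d$ active cells.

List their nodes by increasing level. In each round, let $q$ be the indicator of the first $\theta k$ unlabeled nodes. These form the only batch of positive weight. All nodes lie in a compact null set, since the $\tau_i$ do.

For an exploration sample $x_j$, put $D=(1+\eta)D_j$ and $m=\lceil(1+\eta)D/M\rceil$. For large $j$, the number of listed nodes of level at most $m$ is at most

$$
\omega(U_{2h})M^d\binom{m+d}{d}=(1+o(1))(1+\eta)^{2d}\omega(U_{2h})\,j<\theta j-k.
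$$

All of them have been selected before $x_j$, so $g_j$ vanishes on them.

Let $p\in\Pi_D$ approximate $g_j$ within $e^{-\Gamma D_j}$. Apply Lemma 2 to $p/2$, with $\zeta=e^{-\Gamma D_j}$ and $\Gamma$ large enough that $400^m\zeta\le2^{-m}$. For large $j$, this gives

$$
\|g_j\|_U\le2^{2-m}+e^{-\Gamma D_j}<j^{-b}\le|g_j(x_j)|.
$$

Hence $x_j\notin U$. In particular, $\Lambda$ meets the interior of $U$ in a null set.

The density of $\omega$ with respect to $\operatorname{vol}$ is

$$
\varphi(x)=\prod_{i=1}^d\frac{2}{\pi\sqrt{1-x_i^2}}.
$$

Its level sets are null, and a superlevel set attains $v_d(\epsilon)$. Take $U=\{\varphi\le t\}$ and let $\omega(U)$ increase to $1-\epsilon$. Then $\operatorname{vol}(\Lambda)\le1-\operatorname{vol}(U)$, and the right side tends to $v_d(\epsilon)$.

(c) We computed $v_1$ in the proof of Theorem 2. Under $\omega$, $\log\varphi$ is a sum of $d$ independent, identically distributed terms with mean $\log(4/\pi)$ and finite variance. By Chebyshev's inequality, for a constant $C$ depending only on $\epsilon$, the set

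$$
E_0=\{x:|\log\varphi(x)-d\log(4/\pi)|\le C\sqrt d\}
$$

has $\omega(E_0)\ge\max(\epsilon,1-\epsilon/2)$. Hence $v_d(\epsilon)\le\operatorname{vol}(E_0)\le(\pi/4)^de^{C\sqrt d}$. Conversely, if $\omega(E)\ge\epsilon$, then $\omega(E\cap E_0)\ge\epsilon/2$, so $\operatorname{vol}(E)\ge(\epsilon/2)(\pi/4)^de^{-C\sqrt d}$. ∎
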